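\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\inte}{\mathrm{int}}
\newcommand{\Mine}{\mathrm{Mine}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\begin{frontmatter}
\title{Fractional Covers and the Complexity of Closed Pattern Mining in Confluences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Confluences are the pattern languages in which a support closure operator always exists. We investigate when their frequent closed patterns can also be listed efficiently. Fix any confluence on a set of attributes, and let the data refine each attribute into arbitrarily many items. Under the Strong Exponential Time Hypothesis (SETH), we determine all the exponents $b,c\geq 1$ for which the $M$ frequent closed patterns on $n$ items and $m$ objects can be listed in time $n^{c+o(1)}(M+1)^{b+o(1)}m^{O(1)}$. The condition is that every pattern has a fractional cover with weight at most $b$ on smaller patterns and at most $c$ on single attributes. We then consider classes of confluences that are closed under refinement and have polynomial-time membership tests and interior operators. Under SETH we characterize those that admit polynomial delay. If moreover minimal patterns have at most one item, we obtain a trichotomy: polynomial delay, incremental polynomial time without polynomial delay, or no output-polynomial algorithm. For such classes we also obtain a dichotomy when both the patterns and the object sets are reduced to confluences.
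\end{abstract}
\end{frontmatter}

\tableofcontents

\section{Introduction}

A pattern is \emph{closed} in a dataset when it cannot be enlarged without losing an object in which it occurs, and \emph{frequent} when it occurs in enough objects. If every set of items is a pattern, the closed patterns are the intents of formal concept analysis \cite{GW}, and the frequent ones can be listed with polynomial delay \cite{LCM}. Many applications keep only some sets of items, typically those which are connected in some sense. Two questions then arise about the pattern language. Does it still have a closure operator? Can its frequent closed patterns still be listed efficiently?

The first question has an exact answer. Boley, Horv\'ath, Poign\'e and Wrobel \cite{BHPW}, and Soldano \cite{Sol} in the form used here, showed that a support closure operator exists for all datasets if and only if the language is a \emph{confluence}. This means that two patterns containing a common pattern have a pattern as their union.

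For the second question, sufficient conditions are known. The algorithms of \cite{BHPW,Sol} require \emph{strong accessibility}: any pattern can be reached from any smaller one by adding one item at a time. Soldano points to this requirement as a strong limitation. Haraguchi and Nagamochi \cite{HN} remove it, given suitable oracles, when \emph{all} closed patterns are to be listed. Their search goes from large patterns to small ones, so a minimum frequency does not prune it. On the negative side, \cite{BHPW} contains a lower bound for general closure operators on accessible set systems, which does not tell which confluences are hard.

We answer the second question for languages in which an attribute may be \emph{refined} into several items, as in conceptual scaling. The answer depends on how each pattern is covered by smaller patterns and by single items. Our algorithms are unconditional. Our lower bounds assume the Exponential Time Hypothesis (ETH) or its strong form (SETH).

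First, we fix an arbitrary confluence and take the refinement and the dataset as input. Under SETH, we determine exactly which exponents $b,c\geq1$ are achievable for the number of output patterns and the number of items (Theorem~\ref{thExact}). They are the solutions of a linear program.

Second, we let the confluence be part of the input. It ranges over a class which is closed under refinement and has polynomial-time membership tests and interior operators (Theorem~\ref{thTri}). Under SETH, polynomial delay is possible if and only if every nonempty pattern is obtained from \emph{some} smaller pattern, or from the empty set, by adding a bounded number of items. Suppose in addition that minimal patterns have at most one item, as in union-closed families containing $\emptyset$ and in connectivity notions for which a single vertex is connected. Then, under ETH, output-polynomial time is possible if and only if every pattern is the union of a bounded number of smaller patterns and items. All three resulting cases occur for connectivity in directed and in multiplex networks.

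Third, we reduce both the intensional and the extensional space to confluences, a case left open in \cite{Sol}. The ordered sets of concepts are then exactly the finite ordered sets whose intervals are lattices. For two classes as above, with minimal patterns of at most one element, the concepts can be listed in output-polynomial time if and only if one of the classes satisfies the bounded union condition, assuming ETH (Theorem~\ref{thTwo}).

We borrow several tools. Building candidates from smaller frequent patterns is the idea of Apriori \cite{AS}. We combine it with the fractional cover bound of Atserias, Grohe and Marx \cite{AGM}, in the algorithmic form due to Ngo, Porat, R\'e and Rudra \cite{NPRR}. Our polynomial-space algorithm is a reverse search \cite{AF}. The lower bounds split the variables of a formula into groups, following Williams \cite{Wil}, and stop a listing algorithm after a prescribed time, following Lawler, Lenstra and Rinnooy Kan \cite{LLR}. Polynomial delay was separated from incremental polynomial time under ETH by Capelli and Strozecki \cite{CS}, with padded satisfiability problems. Mary \cite{Mary}, adapting a reduction of Kobayashi, Kurita and Wasa \cite{KKW}, recently gave a natural separating problem under SETH, namely listing the minimal transversals of hypergraphs of bounded dimension. These lower bounds concern particular problems, whereas Theorem~\ref{thExact} gives matching bounds for every confluence.

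Section~\ref{secDef} recalls confluences and defines the mining problems, and Section~\ref{secCov} introduces covers. Section~\ref{secMain} contains the classification, and Section~\ref{secTwo} treats two confluences. The algorithms are in Section~\ref{secAlg}. We discuss the scope of the results in Section~\ref{secDisc}. The longer proofs are in Appendix~\ref{secProofs}.

\section{Closed patterns in a confluence}\label{secDef}

\subsection{Confluences and abstract support closure}

All sets of items and objects are finite.

\begin{definition}
A \emph{confluence} on a set $S$ of items is a family $F\subseteq 2^S$ such that $X\cup X'\in F$ whenever $X,X'\in F$ contain a common member of $F$. The members of $F$ are called \emph{patterns}. A \emph{subpattern} of a pattern $Q$ is a nonempty pattern strictly included in $Q$.
\end{definition}

These families are the subconfluences of $2^S$ in \cite{Sol}. If $T\in F$ and $T\subseteq W\subseteq S$, there is a greatest pattern $p_T(W)$ between $T$ and $W$. The maps $p_T$ are the \emph{interior operators} of $F$.

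A \emph{dataset} is a set $O$ of objects with descriptions $d(o)\subseteq S$. For $X\subseteq S$ and $E\subseteq O$ we write
\[
\ext(X)=\{o\in O\mid X\subseteq d(o)\},\qquad \inte(E)=\bigcap_{o\in E}d(o).
\]
An \emph{abstraction} is a family $A\subseteq 2^O$ which contains $\emptyset$ and is closed under union. Let $p_A(E)$ be its greatest member included in $E$. The \emph{abstract support} of $X$ is $e(X)=p_A(\ext(X))$.

\begin{definition}
A set $X$ is \emph{frequent} if $e(X)\neq\emptyset$. A pattern $X$ is \emph{closed} if no pattern strictly containing $X$ has the same abstract support. A \emph{solution} is a nonempty frequent closed pattern.
\end{definition}

A frequency threshold $s\geq1$ corresponds to $A=\{\emptyset\}\cup\{E\mid |E|\geq s\}$, and the solutions are then the usual nonempty frequent closed patterns. We collect the standard facts we need. The last one is from \cite{Sol}.

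\begin{lemma}\label{lemBasic}
Let $X,X'\subseteq S$ and $E\in A$.
\begin{enumerate}
\item $X\subseteq\inte(E)$ if and only if $E\subseteq e(X)$.
\item If $X\subseteq X'$, then $e(X')=e(X)$ if and only if $X'\subseteq\inte(e(X))$.
\item $e(X\cup X')=p_A(e(X)\cap\ext(X'))$.
\item A closed pattern $X$ is a maximal pattern in $\inte(e(X))$. Every maximal pattern in $\inte(E)$ is closed.
\item The map $f(X)=p_X(\inte(e(X)))$ is a closure operator on $F$. It preserves abstract supports, and its fixed points are the closed patterns.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sides of (1) say that $E\subseteq\ext(X)$. Since $e$ is antitone, (2) follows. For (3), a member of $A$ is included in $\ext(X)$ if and only if it is included in $e(X)$. By (2), a pattern $X$ is closed if and only if it is maximal in $\inte(e(X))$. If $X\subseteq\inte(E)$, then $\inte(e(X))\subseteq\inte(E)$ by (1). This gives (4), and all of (5) except monotonicity. If $X\subseteq X'$ are patterns, then $f(X)\cup X'$ is a pattern between $X'$ and $\inte(e(X'))$, so $f(X)\subseteq f(X')$.
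\end{proof}

\subsection{Refinements and classes of confluences}

A connectivity constraint often bears on entities, such as genes, each of which has several observable properties. A set of properties is then a pattern when the entities it mentions form a pattern.

\begin{definition}
Let $F$ be a confluence on $S$ and let $\pi:I\to S$ be any map. The \emph{refinement} of $F$ by $\pi$ is
\[
F[\pi]=\{X\subseteq I\mid \pi(X)\in F\}.
\]
In this situation the elements of $S$ are called \emph{attributes}, those of $I$ are the items, and $\pi(X)$ is the \emph{type} of $X$.
\end{definition}

As $\pi$ preserves unions and inclusions, $F[\pi]$ is a confluence. Its interior operators are given by
\begin{equation}\label{eqInt}
p_T(W)=W\cap\pi^{-1}\bigl(p_{\pi(T)}(\pi(W))\bigr).
\end{equation}

\begin{definition}
A \emph{class} $\C$ of confluences is a set of codes. Each code lists a set $S$ and determines a confluence $F$ on $S$, in such a way that membership in $F$ and the sets $p_T(W)$ are computable from the code in polynomial time. The class is \emph{refinable} if a code in $\C$ for $F[\pi]$ is computable in polynomial time from $\pi$ and a code for $F$.
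\end{definition}

\begin{example}\label{exConn}
A graph is a code for the confluence of its nonempty connected vertex sets. This class is refinable: join two items when their attributes are equal or adjacent.
\end{example}

\subsection{The mining problems}

For a fixed confluence $F$, the problem $\Mine[F]$ takes as input a map $\pi:I\to S$, a dataset on $I$ and a threshold. It asks for the solutions in $F[\pi]$, without repetition. For a class $\C$, the problem $\Mine(\C)$ takes as input a code, a dataset and a threshold, and asks for the solutions in the coded confluence.

We write $n$ for the number of items, $m$ for the number of objects, $N$ for the input length and $M$ for the number of solutions. In $\Mine[F]$, constant factors may depend on $F$. Our algorithms also accept any abstraction in place of the threshold, provided that $p_A$ is computable in time polynomial in $m$ for $\Mine[F]$, and in $N$ for $\Mine(\C)$.

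An algorithm has \emph{incremental time} $t(i)$ if it outputs its $i$-th solution by time $t(i)$ and halts by time $t(M+1)$. It runs in \emph{incremental polynomial time} if $t(i)=(N+i)^{O(1)}$. It is \emph{output-polynomial} if its total time is $(N+M)^{O(1)}$. It has \emph{polynomial delay} if the time before the first output, between two outputs and after the last one is $N^{O(1)}$.

Algorithms are deterministic. ETH states that, for some $\eta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\eta v})$. SETH states that for every $\eta>0$ there is an $\ell$ such that $\ell$-SAT cannot be decided in time $O(2^{(1-\eta)v})$. SETH implies ETH. By the sparsification lemma, ETH also excludes time $O(2^{\eta(v+t)})$ for 3-SAT with $t$ clauses, for some $\eta>0$ \cite{IP,IPZ}.

\section{Covers of a pattern}\label{secCov}

\begin{definition}
A \emph{cover} of a nonempty pattern $Q$ consists of weights $\lambda_R\geq0$ on the subpatterns $R$ of $Q$ and $\mu_a\geq0$ on the elements $a$ of $Q$, such that
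\[
\mu_a+\sum_{R\ni a}\lambda_R\geq1\qquad\text{for all }a\in Q.
\]
The confluence $F$ is \emph{$(b,c)$-covered} if every nonempty pattern has a cover with $\sum_R\lambda_R\leq b$ and $\sum_a\mu_a\leq c$.
\end{definition}

\begin{definition}
Let $Q$ be a nonempty pattern.
\begin{itemize}
\item Its \emph{step} $\sigma(Q)$ is the least value of $|Q\setminus R|$, where $R$ is a subpattern of $Q$ or is empty.
\item Its \emph{cover number} $\rho(Q)$ is the least number of subpatterns and singletons whose union is $Q$.
\item Its \emph{fractional cover number} $\rho^*(Q)$ is the least total weight of a cover.
\end{itemize}
For a confluence or a class, $\sigma$, $\rho$ and $\rho^*$ denote the suprema over all its nonempty patterns.
\end{definition}

Clearly $\rho^*\leq\rho\leq\sigma+1$. Obstructions to covers are probability distributions. For a distribution $w$ on $Q$, let $\alpha(w)$ be the largest probability of an element. Let $\beta(w)$ be the largest probability of a subpattern, with $\beta(w)=0$ if there is none.

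\begin{lemma}\label{lemCover}
Let $F$ be a confluence.
\begin{enumerate}
\item $F$ fails to be $(b,c)$-covered if and only if some nonempty pattern carries a distribution $w$ with $c\,\alpha(w)+b\,\beta(w)<1$.
\item Every nonempty pattern $Q$ carries a distribution $w$ such that $\alpha(w)$ and $\beta(w)$ are at most $1/\rho^*(Q)$.
\item $F$ is $(1,c)$-covered if and only if $\sigma(F)\leq c$.
\item If the minimal patterns of $F$ have at most one element, then $\rho(Q)\leq\max(2,\rho^*(Q))$ for every nonempty pattern $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonempty compact convex set $K$ of nonnegative weights $(\lambda,\mu)$, the minimax theorem gives
\[
\max_{K}\ \min_{a\in Q}\Bigl(\mu_a+\sum_{R\ni a}\lambda_R\Bigr)
=\min_w\ \max_{K}\Bigl(\sum_a\mu_aw(a)+\sum_R\lambda_Rw(R)\Bigr).
\]
If $K$ is defined by $\sum\lambda_R\leq b$ and $\sum\mu_a\leq c$, the right side is $\min_w(c\,\alpha(w)+b\,\beta(w))$, which proves (1). If $K$ is defined by total weight at most $1$, the equality reads $1/\rho^*(Q)=\min_w\max(\alpha(w),\beta(w))$, which proves (2).

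For (3), suppose that $\sigma(Q)=|Q\setminus R|\leq c$. Put weight $1$ on $R$, if it is nonempty, and on each element of $Q\setminus R$. Conversely, summing the inequalities of a cover with $\sum\lambda_R\leq1$ and $\sum\mu_a\leq c$ gives $|Q|\leq c+(|Q|-\sigma(Q))$.

For (4), suppose that $\rho(Q)>2$. Two distinct maximal subpatterns of $Q$ contain no common pattern, since their union would otherwise be $Q$. If $\emptyset\in F$, there is therefore at most one maximal subpattern. If $\emptyset\notin F$, each of them contains a singleton pattern. In both cases each maximal subpattern has an element which lies in no other. Let $T$ consist of one such element for each maximal subpattern, together with the elements of $Q$ lying in no subpattern. Then $\rho(Q)\leq|T|$. No subpattern contains two elements of $T$, so $\rho^*(Q)\geq|T|$.
\end{proof}

\begin{example}
The confluence $\{x,y,z,yz,xyz\}$ has step $1$. It is not strongly accessible, since no pattern lies strictly between $x$ and $xyz$.
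\end{example}

\begin{example}\label{exLW}
Let $S$ be the disjoint union of $\{r_1,r_2,r_3\}$ and three sets $B_1,B_2,B_3$ of size $L$. For each $j$, form a list made of $r_j$ followed by the elements of the two sets other than $B_j$. The nonempty prefixes of the three lists, together with $S$, form a confluence of step $L+2$. It is $(3/2,3/2)$-covered: to cover $S$, put weight $1/2$ on each full list and on each $r_j$.
\end{example}

\section{From covers to running times}\label{secMain}

\subsection{The exponents of a confluence}

\begin{theorem}\label{thExact}
Let $F$ be any confluence and let $b,c\geq1$ be real numbers.
\begin{enumerate}
\item If $F$ is $(b,c)$-covered, then $\Mine[F]$ can be solved in incremental time $O\bigl(n^c\,i^b\,(m+\log n)^{O(1)}\bigr)$.
\item If $F$ is not $(b,c)$-covered and SETH holds, there is an $\varepsilon>0$ such that $\Mine[F]$ cannot be solved in total time $O\bigl(n^{c+\varepsilon}(M+1)^{b+\varepsilon}m^{O(1)}\bigr)$.
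\end{enumerate}
\end{theorem}

Thus, under SETH, the best exponent of $n$ for algorithms linear in $M$ is $\sigma(F)$. In Example~\ref{exLW} this exponent is $L+2$, although time about $(nM)^{3/2}$ suffices for every $L$.

Part (1) is Proposition~\ref{propJoin} in Section~\ref{secAlg}. Part (2) rests on the following reduction. It spreads the variables of a formula over the attributes of a pattern $Q$ according to $w$, so that each subpattern sees at most a fraction $\beta(w)$ of them.

\begin{proposition}[See proof \ref{secProofs}]\label{propRed}
Let $w$ be a distribution on a nonempty pattern $Q$ of $F$, and let $b,c\geq1$. Suppose that $\Mine[F]$ can be solved in total time $O(n^c(M+1)^bm^{O(1)})$. Then, for all $\ell$ and $\delta>0$, $\ell$-SAT on $v$ variables can be decided in time
\[
2^{(1+\delta)(c\,\alpha(w)+b\,\beta(w))v}\,v^{O(1)}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thExact}(2)]
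Lemma~\ref{lemCover}(1) gives $Q$ and $w$ with $c\,\alpha(w)+b\,\beta(w)<1$. Choose $\varepsilon,\delta>0$ such that
\[
(1+\delta)\bigl((c+\varepsilon)\alpha(w)+(b+\varepsilon)\beta(w)\bigr)<1.
\]
This number does not depend on $\ell$. By Proposition~\ref{propRed}, an algorithm with exponents $b+\varepsilon$ and $c+\varepsilon$ would contradict SETH.
\end{proof}

\subsection{A trichotomy for classes}

When the confluence is part of the input it may have exponentially many patterns, and other algorithms are needed. The obstructions remain the same.

\begin{theorem}\label{thTri}
Let $\C$ be a refinable class of confluences.
\begin{enumerate}
\item If $\sigma(\C)<\infty$, then $\Mine(\C)$ can be solved with polynomial delay and polynomial space.
\item If $\sigma(\C)=\infty$ and SETH holds, it cannot be solved in total time $N^{O(1)}(M+1)$, and hence not with polynomial delay.
\item If $\rho(\C)=k<\infty$, it can be solved in incremental time $N^{O(k)}i^k$.
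\item If $\rho^*(\C)=\infty$ and ETH holds, it has no output-polynomial algorithm.
\end{enumerate}
If moreover all minimal patterns have at most one item, then under SETH the complexity of $\Mine(\C)$ is as follows.
\begin{center}
\begin{tabular}{ll}
$\sigma(\C)<\infty$ & polynomial delay and space\\
$\sigma(\C)=\infty,\ \rho(\C)<\infty$ & incremental polynomial, no polynomial delay\\
$\rho(\C)=\infty$ & not output-polynomial
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Parts (1) and (3) are Propositions~\ref{propDelay} and~\ref{propInc} in Section~\ref{secAlg}. Since the code of $F[\pi]$ is computed by one polynomial-time algorithm for the whole class, we have the following fact.
\begin{quote}
$(*)$ If $\Mine(\C)$ can be solved in total time $N^{O(1)}(M+1)^b$, there is a $c\geq1$, independent of $F$, such that $\Mine[F]$ can be solved in total time $O(n^c(M+1)^bm^{O(1)})$ for every $F$ in $\C$.
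\end{quote}
For (2), take $b=1$. By Theorem~\ref{thExact}(2), every $F$ in $\C$ is $(1,c)$-covered. Hence $\sigma(\C)\leq c$ by Lemma~\ref{lemCover}(3).

For (4), an output-polynomial algorithm yields $(*)$ for some $b\geq1$. Apply Proposition~\ref{propRed} with $\ell=3$, $\delta=1$ and the distribution of Lemma~\ref{lemCover}(2). For each nonempty pattern $Q$ of the class, 3-SAT is then decidable in time $2^{2(b+c)v/\rho^*(Q)}v^{O(1)}$. As $\rho^*(Q)$ is unbounded, this contradicts ETH.

The table follows from (1)--(4) and Lemma~\ref{lemCover}(4).
\end{proof}

\subsection{Directed and multiplex networks}

Here the items are the vertices of a network given in the input, and patterns are nonempty vertex sets. We consider digraphs, and networks with a red layer and a blue layer of edges. Two of our languages are defined by a merging process, which starts from the partition of a vertex set into singletons.
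\begin{itemize}
\item In a two-layer network, merge two parts when they are joined by a red edge and by a blue edge. A set is \emph{jigsaw connected} if it can be merged into one part. This is the rule of jigsaw percolation \cite{BCDS}.
\item In a digraph, merge parts $C_1,\dots,C_j$, with $2\leq j\leq k$, when there is an arc from each one to the next, cyclically. A set is \emph{$k$-contractible} if it can be merged into one part.
\end{itemize}

\begin{corollary}[See proof \ref{secProofs}]\label{corNet}
Fix $k\geq2$.
\begin{enumerate}
\item Frequent closed $k$-contractible sets can be listed in incremental time $N^{O(1)}i^k$. Under SETH they cannot be listed in total time $N^{O(1)}(M+1)^b$ for any $b<k$.
\item The same holds for jigsaw connected sets, with exponent $2$ in place of $k$.
\item Under ETH there is no output-polynomial algorithm for frequent closed strongly connected sets, nor for frequent closed sets connected in each of two layers.
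\end{enumerate}
\end{corollary}

Connectivity in the union of the two layers has step $1$. So three notions of connectivity in a two-layer network realize the three cases of Theorem~\ref{thTri}. Without a frequency threshold, all these languages admit polynomial delay by \cite{HN}.

\subsection{Larger minimal patterns}

For every confluence we have $\rho(Q)\leq(1+\ln|Q|)\rho^*(Q)$, by Lov\'asz's bound on the ratio of integral to fractional covers \cite{Lov}. Hence Proposition~\ref{propInc} solves $\Mine(\C)$ in time $(N+M)^{O(\log N)}$ whenever $\rho^*(\C)$ is finite. In general this bound cannot be made polynomial.

\begin{proposition}[See proof \ref{secProofs}]\label{propGap}
There is a refinable class $\C$, with $\rho^*(\C)\leq4$ and with minimal patterns of two items, such that $\Mine(\C)$ has no output-polynomial algorithm under ETH.
\end{proposition}

\section{Reducing both spaces to confluences}\label{secTwo}

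Let $F$ be a confluence on the items and $G$ a confluence on the objects. We write $q_U$ for the interior operators of $G$.

\begin{definition}
A \emph{rectangle} is a pair of nonempty sets $X\in F$ and $Y\in G$ with $X\subseteq\inte(Y)$. A \emph{concept} is a rectangle which is maximal for componentwise inclusion. Concepts are ordered by $(X,Y)\leq(X',Y')$ if $X\subseteq X'$ and $Y\supseteq Y'$.
\end{definition}

When only $F$ is reduced, every principal up-set of a Galois confluence is a lattice \cite{Sol}. When both spaces are reduced, the lattice structure survives in the intervals, and this is the only constraint.

\begin{proposition}[See proof \ref{secProofs}]\label{propBasic}
A finite ordered set is isomorphic to the set of concepts of some dataset and some confluences $F,G$ if and only if each of its intervals $[x,y]$, with $x\leq y$, is a lattice.
\end{proposition}

For listing the concepts, one side with bounded cover number is sufficient and, under ETH, necessary.

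\begin{theorem}[See proof \ref{secProofs}]\label{thTwo}
Let $\C$ and $\D$ be refinable classes whose minimal patterns have at most one element. Consider the problem of listing the concepts, given $F$ in $\C$, $G$ in $\D$ and a dataset.
\begin{enumerate}
\item If $\rho(\C)$ or $\rho(\D)$ is finite, it can be solved in incremental polynomial time.
\item Otherwise, under ETH, it has no output-polynomial algorithm.
\end{enumerate}
\end{theorem}

\section{Algorithmics}\label{secAlg}

\subsection{Mining by joins}

Let $R_1,\dots,R_h$ be subsets of a set $Q$, and let $T_j$ be a set of tuples indexed by $R_j$. The \emph{join} of the $T_j$ is the set of tuples indexed by $Q$ whose restriction to each $R_j$ lies in $T_j$. We use the following result of \cite{NPRR}. Fix $Q$, the sets $R_j$, and weights $x_j\geq0$ with $\sum_{j:\,a\in R_j}x_j\geq1$ for all $a\in Q$. Then the join can be listed in time
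\begin{equation}\label{eqJoin}
O\Bigl(\prod_j|T_j|^{x_j}+\sum_j|T_j|\Bigr),
\end{equation}
up to a logarithmic factor.

A closed pattern may contain many items of one attribute, so it is not a tuple of items. We therefore join representatives. Fix a linear order on $I$. For each nonempty $Q\in F$, let
\[
\E_Q=\{e(X)\mid \pi(X)=Q,\ e(X)\neq\emptyset\}.
\]
For $E\in\E_Q$, let $X_Q(E)=\inte(E)\cap\pi^{-1}(Q)$. By Lemma~\ref{lemBasic}(2), this set has type $Q$ and abstract support $E$. Let $\tau_Q(E)$ be the tuple whose entry at $a\in Q$ is the least item of $X_Q(E)\cap\pi^{-1}(a)$. Put $T_Q=\{\tau_Q(E)\mid E\in\E_Q\}$.

\begin{lemma}\label{lemRep}
\begin{enumerate}
\item The map $E\mapsto f(X_Q(E))$ is an injection from $\E_Q$ into the set of solutions. Every solution is obtained in this way for some $Q$.
\item If $R$ is a subpattern of $Q$, the restriction to $R$ of any tuple of $T_Q$ belongs to $T_R$.
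\end{enumerate}
\end{lemma}

\begin{proof}
The pattern $f(X_Q(E))$ is a solution with abstract support $E$, which gives injectivity. A solution $X$ of type $Q$ equals $X_Q(e(X))$, because it is closed.

For (2), let $E\in\E_Q$, $Y=\inte(E)\cap\pi^{-1}(R)$ and $E'=e(Y)$. The set $Y$ has type $R$ and $E\subseteq E'$, so $E'\in\E_R$. From $Y\subseteq\inte(E')\subseteq\inte(E)$ we get $X_R(E')=Y$. Hence $\tau_R(E')$ is the restriction of $\tau_Q(E)$.
\end{proof}

\begin{tabbing}
99: \=\quad\=\quad\=\quad\=\kill
{\bf Algorithm 1}\\
{\bf Requires:} a map $\pi:I\to S$, a dataset on $I$, an abstraction $A$\\
{\bf Ensures:} each solution in $F[\pi]$ is output once\\
1:\>{\bf for all} nonempty $Q\in F$, by increasing size, {\bf do}\\
2:\>\>$J\leftarrow$ the join of the tables $T_R$, for the subpatterns $R$ of $Q$,\\
\>\>\>and of the unary tables $\pi^{-1}(a)$, for $a\in Q$\\
3:\>\>{\bf for all} $x\in J$, read as a set of items, {\bf do} $\mathit{Store}(Q,e(x))$\\[1ex]
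{\bf Function} $\mathit{Store}(Q,E)$\\
1:\>{\bf if} $E=\emptyset$ or $(Q,E)$ is already recorded {\bf then return}\\
2:\>record $(Q,E)$ and insert $\tau_Q(E)$ in the table $T_Q$\\
3:\>output $f(X_Q(E))$, unless it was output before\\
4:\>{\bf for all} $y\in\pi^{-1}(Q)$ {\bf do} $\mathit{Store}(Q,p_A(E\cap\ext(\{y\})))$
\end{tabbing}

\begin{proposition}\label{propJoin}
If $F$ is $(b,c)$-covered, with $b,c\geq1$, then Algorithm~1 solves $\Mine[F]$ in incremental time $O(n^ci^b(m+\log n)^{O(1)})$.
\end{proposition}

\begin{proof}
We show by induction that the sets recorded with $Q$ are exactly the members of $\E_Q$. By Lemma~\ref{lemBasic}(3), line 4 of \emph{Store} passes from $e(X)$ to $e(X\cup\{y\})$. So only members of $\E_Q$ are recorded. Conversely, let $E\in\E_Q$. By induction and Lemma~\ref{lemRep}(2), the tuple $\tau_Q(E)$ belongs to $J$. Add to it the other items of $X_Q(E)$, one at a time. All the intermediate sets are frequent, so their abstract supports are recorded in turn, and the last one is $E$. Correctness now follows from Lemma~\ref{lemRep}(1).

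Consider the run up to the $i$-th output, or the whole run if $i=M+1$. By Lemma~\ref{lemRep}(1), at most $i$ sets have been recorded with each type. We use a cover of $Q$ as the weights in \eqref{eqJoin}. Up to a logarithmic factor, the join for $Q$ then takes time
\[
O\Bigl(\prod_a n^{\mu_a}\prod_R i^{\lambda_R}+n+i\Bigr)=O(n^ci^b).
\]
Here $\log i=O(m)$, because $M\leq|F|\,2^m$. We keep the records and the outputs in tries. Up to a factor $(m+\log n)^{O(1)}$, each tuple of $J$ costs constant time, and each new record costs $O(n)$ by \eqref{eqInt}. There are at most $|F|$ types and $ni\leq n^ci^b$, which gives the bound.
\end{proof}

\subsection{Bounded step}

The next two propositions do not require the class to be refinable.

\begin{proposition}\label{propDelay}
If $\sigma(\C)\leq k$ for a constant $k$, then $\Mine(\C)$ can be solved with polynomial delay and polynomial space.
\end{proposition}

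\begin{proof}
For a nonempty pattern $X$, let $r(X)$ be the lexicographically first set which is empty or a subpattern of $X$ and satisfies $|X\setminus r(X)|\leq k$. It is found with $O(n^k)$ membership tests.

Let $X$ be a solution. In the sequence $X,r(X),r(r(X)),\dots,\emptyset$, let $Y$ be the last nonempty term with $f(Y)=X$. Define
\[
P(X)=\begin{cases}f(r(Y))&\text{if }r(Y)\neq\emptyset,\\ \emptyset&\text{otherwise,}\end{cases}
\qquad Z(X)=Y\setminus P(X).
\]
By monotonicity of $f$ and the choice of $Y$, we have $P(X)\subsetneq X$. The set $P(X)$ is empty or a solution. So $P$ is the parent map of a tree on the solutions, with an extra root $\emptyset$ and depth at most $n$.

We have $|Z(X)|\leq k$ and $P(X)\cup Z(X)=P(X)\cup Y$. This union is a pattern: either it is $Y$, or its two terms are patterns containing the pattern $r(Y)$. It lies between $Y$ and $X$, so its closure is $X$.

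To list the children of a node $P$, try every nonempty set $Z$ of at most $k$ items outside $P$. If $P\cup Z$ is a frequent pattern, compute $X=f(P\cup Z)$, and accept $X$ if $P(X)=P$ and $Z(X)=Z$. Each child is accepted exactly once. Traverse the tree depth first, and output each solution on arrival. Between two outputs, only the loops of the at most $n+1$ nodes of one path are advanced. The delay and the space are therefore polynomial.
\end{proof}

\subsection{Bounded cover number}

\begin{proposition}\label{propInc}
Given an integer $k\geq1$ with $k\geq\rho(F)$, an instance of $\Mine(\C)$ with confluence $F$ can be solved in incremental time $N^{O(k)}i^k$.
\end{proposition}

\begin{proof}
A nonempty pattern without subpatterns has at most $k$ items. So the nonempty maximal patterns in a set $W$ are the sets $p_T(W)$, where $T\subseteq W$ is a pattern with $1\leq|T|\leq k$. They can be computed in time $N^{O(k)}$.

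Maintain a list which initially holds the $n$ singletons. Examine all $k$-tuples of members of the list, with repetitions allowed, in the order of their largest position. If the union $U$ of a tuple is frequent, compute the nonempty maximal patterns in $\inte(e(U))$. Output those which have not yet been output, and append them to the list. They are solutions by Lemma~\ref{lemBasic}(1) and (4). Before the $i$-th output, or before halting if $i=M+1$, at most $(n+i)^k$ tuples are examined.

We show by induction on $|X|$ that every solution $X$ is output. Let $Y$ be minimal among the nonempty patterns with $f(Y)=X$. Write $Y$ as a union of at most $k$ subpatterns and singletons. For each subpattern $R$ in this union, $f(R)$ is a solution strictly included in $X$, so it enters the list. Replacing each $R$ by $f(R)$ gives a tuple whose union $U$ satisfies $Y\subseteq U\subseteq X$. Then $e(U)=e(X)$, and $X$ is a maximal pattern in $\inte(e(U))$.
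\end{proof}

\section{Discussion}\label{secDisc}

Strong accessibility asks for short steps above every pattern. Proposition~\ref{propDelay} shows that in a confluence one short step below each pattern is enough. For refinable classes and under SETH, nothing weaker gives polynomial delay.

When the step is unbounded, the patterns already listed may still pay for finding the next ones, and covers measure to what extent. This explains why the reductions must control the whole output. It is not enough to hide a hard problem in one large pattern, since its frequent subpatterns may be numerous enough to give the algorithm time to solve that problem.

The results have three limits. The lower bounds are conditional, and they use refinement, so they do not apply directly to classes which are not refinable. For classes with larger minimal patterns, finite $\rho^*$ and infinite $\rho$, we have a quasi-polynomial algorithm and the hard example of Proposition~\ref{propGap}, but no criterion for output-polynomial time. Finally, the algorithm of Proposition~\ref{propInc} stores all its outputs.

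\section{Conclusion}

The confluence property decides whether a support closure operator exists. For refinements of a fixed confluence, and under SETH, fractional covers decide the cost of listing the frequent closed patterns. It remains to find out whether the middle case of the trichotomy, for instance jigsaw connectivity, can be solved in output-polynomial time and polynomial space. It also remains to characterize polynomial delay when both spaces are reduced to confluences.

\appendix
\renewcommand*{\thesection}{\Alph{section}}
\section{Proofs}\label{secProofs}

\begin{proof}[Proof of Proposition~\ref{propRed}]
Write $\alpha=\alpha(w)$ and $\beta=\beta(w)$. Constant factors may depend on $F$, $\ell$ and $\delta$. Let $\varphi$ be an $\ell$-CNF formula with $v$ variables and $t\geq1$ distinct nonempty clauses, so that $t=O(v^\ell)$.

\emph{Construction.} Choose an integer $h\geq1$ with $2^h+1\leq2^{(1+\delta)h}$. After adding fewer than $h$ dummy variables, split the variables into $g=v/h$ \emph{blocks} of size $h$. Distribute the blocks among the attributes of $Q$, giving at most $w(a)g+1$ blocks to each $a$.
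\begin{itemize}
\item The items are the pairs $(a,x)$, where $a\in Q$ and $x$ is an assignment to the variables given to $a$. We set $\pi(a,x)=a$. An attribute without variables has one item.
\item The objects are the pairs $(C,y)$, where $C$ is a clause and $y$ is an assignment to the variables of the blocks meeting $C$ which satisfies $C$.
\item The item $(a,x)$ belongs to $d(C,y)$ if $x$ and $y$ agree on their common variables.
\item The threshold is $t$.
\end{itemize}
Then $n=O(2^{\alpha v})$ and $m\leq2^{h\ell}t$. The instance is built in time $2^{\alpha v}v^{O(1)}$.

\emph{Solutions of type $Q$.} A set with exactly one item of each attribute of $Q$ is an assignment to all the variables. Among the objects of a clause, it occurs in exactly one if it satisfies the clause, and in none otherwise. So it is frequent if and only if it satisfies $\varphi$. Every set of type $Q$ contains such a set, and the closure of a pattern of type $Q$ has type $Q$. Hence there is a solution of type $Q$ if and only if $\varphi$ is satisfiable.

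\emph{Other solutions.} Let $X$ be a solution whose type $R$ is a subpattern of $Q$. Since $X=\inte(\ext(X))\cap\pi^{-1}(R)$, it is determined by $R$ and $\ext(X)$. For each block given to an attribute $a\in R$, look at the items of $X$ with attribute $a$. Record their common value on the block if they all agree on it, and the symbol $\ast$ otherwise.

An object $(C,y)$ assigns whole blocks. It therefore belongs to $\ext(X)$ if and only if, for every recorded block that it assigns, the record equals the value of $y$. So the records determine $\ext(X)$. There are at most $\beta g+|Q|$ recorded blocks, with $2^h+1$ possible records each. The number of solutions whose type is not $Q$ is thus at most
\[
M_0=|F|\,(2^h+1)^{\beta g+|Q|}=O(2^{(1+\delta)\beta v}).
\]

\emph{Decision.} Run the mining algorithm for the number of steps that its time bound allows when $M\leq M_0$. If it halts, check whether some output has type $Q$. If it does not halt, then $M>M_0$, so there is a solution of type $Q$ and $\varphi$ is satisfiable. The time used is $O(n^c(M_0+1)^bm^{O(1)})$, plus the construction. As $c\geq1$, both are within the claimed bound.
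\end{proof}

\begin{proof}[Proof of Corollary~\ref{corNet}]
\emph{The merging languages are classes of confluences.} Call a partition \emph{stable} if no merge applies to it. A run of the process on a set $W$ stays finer than every stable partition of $W$. Indeed, suppose that some merge were the first to cross the parts of a stable partition. For the jigsaw rule, two stable parts would be joined in both colours. For the cycle rule, the stable parts would carry a nontrivial closed walk of length at most $k$, and hence a cycle of length between $2$ and $k$. So all complete runs end with the same partition, the finest stable one.

The parts of this final partition are patterns. The restriction of a stable partition to a subset is stable, so every pattern in $W$ lies within one final part. This gives membership and the interior operators in polynomial time. Taking $W=X\cup X'$ shows that two intersecting patterns have a pattern as their union.

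\emph{The other two languages.} They are also closed under unions of intersecting patterns. The set $p_T(W)$ is a strong component in the first case. In the second it is obtained by repeatedly replacing $W$ by the component of $T$ in one of the layers.

\emph{Refinement.} In all four cases, join items of the same attribute in both colours, or in both directions, and let the other pairs inherit the edges of their attributes. For the merging languages, a run on $X$ may begin by merging the items of each attribute, and then proceeds as a run on $\pi(X)$. So the new network codes $F[\pi]$. For the other two languages this is immediate.

\emph{Part (1).} The last merge shows that $\rho\leq k$, and Theorem~\ref{thTri}(3) gives the algorithm. Now take $k$ disjoint paths of $L$ vertices, with arcs in both directions. Add an arc from the last vertex of each path to the first vertex of the next, cyclically. The whole vertex set $Q$ is $k$-contractible. Patterns are strongly connected, and a strongly connected set meeting two paths equals $Q$. So the uniform distribution on $Q$ has $\alpha=1/(kL)$ and $\beta=1/k$.

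Suppose that there is an algorithm with exponent $b<k$, where we may assume $b\geq1$. By $(*)$ and Theorem~\ref{thExact}(2), there is a $c$ such that all these confluences are $(b,c)$-covered. But $c/(kL)+b/k<1$ for large $L$, contrary to Lemma~\ref{lemCover}(1).

\emph{Part (2).} Here $\rho\leq2$. Take two disjoint paths of $L$ vertices whose edges have both colours. Join their first vertices by a red edge and their last vertices by a blue edge. The whole set is jigsaw connected. A pattern is connected in each colour. If it meets both paths, it therefore contains their last vertices, and then the red path between these, which is the whole set. We conclude as in part (1).

\emph{Part (3).} In a directed cycle, the only subpatterns of the whole set are singletons. For two layers, take the red path $1,2,\dots,2L$ and the blue path $2,4,\dots,2L,1,3,\dots,2L-1$. A pattern with at least two vertices contains an even and an odd one, by red connectivity. It then contains $2L$ and $1$ by blue connectivity, and hence all vertices. In both cases $\rho^*$ is unbounded, and Theorem~\ref{thTri}(4) applies.
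\end{proof}

\begin{proof}[Proof of Proposition~\ref{propGap}]
For $g\geq1$, let $V=\mathbb{F}_2^g\times\mathbb{F}_2^g$ with the standard bilinear form. Let $S=V\cup H_1\cup H_2$, where $H_1=\{a_z\mid z\in V\}$ and $H_2=\{b_z\mid z\in V\}$ are new items. For $z\in V$, and for a $g\times g$ matrix $B$ over $\mathbb{F}_2$, put
\[
R_z=\{a_z,b_z\}\cup\{x\in V\mid\langle z,x\rangle=1\},\qquad
\Gamma_B=\{(u,Bu)\mid u\in\mathbb{F}_2^g\},
\]
and $Q_B=S\setminus\Gamma_B$. Arrange each of $H_1$, $H_2$ and the $R_z$ as a list, with $R_z$ starting with $a_z,b_z$. Let $F_g$ consist of the prefixes of these lists having at least two items, and of all subsets of $S$ containing some $Q_B$.

The minimal patterns are the prefixes of length two, and each is included in only one list. So two prefixes containing a common pattern are nested, and $F_g$ is a confluence. Gaussian elimination decides whether a set $W$ contains some $Q_B$. If it does, $p_T(W)=W$. Otherwise $p_T(W)$ is the longest prefix included in $W$ of the list that starts with $T$. Let $\C$ be the class of all refinements $F_g[\pi]$, coded by $S$ and $\pi$. It is a class by \eqref{eqInt}, and it is refinable since $F[\pi][\pi']=F[\pi\circ\pi']$.

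To cover $Q_B$, put weight $1$ on $H_1$ and on $H_2$, and weight $2^{1-g}$ on each of the $2^g$ sets $R_z$ with $z\in\Gamma_B^\perp$. These sets are included in $Q_B$, and each vector outside $\Gamma_B$ lies in half of them. The total weight is $4$. Every other pattern has two items, or is a subpattern plus one item. In a refinement, a pattern with two items of one attribute is a subpattern plus one item, and any other pattern has the same covers as its type. So $\rho^*(\C)\leq4$.

Let $\varphi$ be a 3-CNF formula whose $g^2$ variables are the entries of $B$, and let $u_1,\dots,u_g$ be the unit vectors. A clause concerns a set $J$ of at most three columns. For each clause, and each choice $(y_j)_{j\in J}$ of these columns satisfying it, create an object with description $S\setminus\{(u_j,y_j)\mid j\in J\}$. The pattern $Q_B$ occurs in this object if and only if $Bu_j=y_j$ for all $j\in J$. Take the number of clauses as threshold. Then $Q_B$ is frequent if and only if $B$ satisfies $\varphi$.

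The instance has size $2^{O(g)}$. If $\varphi$ is unsatisfiable, all solutions are prefixes, and there are $2^{O(g)}$ of them. Otherwise some solution contains a set $Q_B$. Stopping an output-polynomial algorithm as in the proof of Proposition~\ref{propRed} would decide $\varphi$ in time $2^{O(g)}$, contrary to ETH.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propBasic}]
$(\Rightarrow)$ Let $(X_0,Y_0)\leq(X_1,Y_1)$ be concepts. The families
\[
L=\{X\in F\mid X_0\subseteq X\subseteq X_1\},\qquad K=\{Y\in G\mid Y_1\subseteq Y\subseteq Y_0\}
\]
are closed under union and have a minimum, so they are lattices. For $X\in L$, put $\phi(X)=q_{Y_1}(\ext(X))$. The pair $(X_0,Y_0\cup\phi(X))$ is a rectangle, so $\phi(X)\subseteq Y_0$ and $\phi(X)\in K$. Symmetrically, $\psi(Y)=p_{X_0}(\inte(Y))$ maps $K$ to $L$.

On $L\times K$, both $Y\subseteq\phi(X)$ and $X\subseteq\psi(Y)$ mean that $(X,Y)$ is a rectangle. So $(\phi,\psi)$ is a Galois connection. A pair in $L\times K$ is a concept if and only if $Y=\phi(X)$ and $X=\psi(Y)$. The interval is therefore the Galois lattice of this connection.

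$(\Leftarrow)$ Let $P$ be a finite ordered set whose intervals are lattices. Write $P_x$ and $P^x$ for its principal down-sets and up-sets. Take $S=O=P$ and $d(y)=P_y$. Let $F=G$ be the family of nonempty sets which are connected in the comparability graph of $P$. Each pair $(P_x,P^x)$ is a rectangle, and none of these is included in another. It suffices to show that every rectangle $(X,Y)$ is included in one of them.

For $y\in Y$, the set $X$ has a least upper bound $j_y$ within $P_y$. This is the usual argument for joins of connected sets (compare \cite{DJW}). Enumerate $X$ so that each element $x$ after the first is comparable to an earlier element $x'$. Let $j$ be the least upper bound in $P_y$ of the elements preceding $x$. If $x\leq x'$, the bound is unchanged. Otherwise $x$ and $j$ lie in the lattice $[x',y]$, and their join there is the new bound.

If $y\leq y'$ are in $Y$, then $j_{y'}\leq j_y\leq y$, and hence $j_y\leq j_{y'}$. As $Y$ is connected, all the $j_y$ are equal to one element $j$. Then $X\subseteq P_j$ and $Y\subseteq P^j$.
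\end{proof}

\begin{proof}[Proof of Theorem~\ref{thTwo}]
\emph{Part (1).} Items and objects play symmetric roles, so assume that $\rho(\C)$ is finite. The minimal members of $G$ are found with at most $m+1$ membership tests. For each such member $U$, the family
\[
A_U=\{\emptyset\}\cup\{Y\in G\mid U\subseteq Y\}
\]
is an abstraction. Its interior operator sends $E$ to $q_U(E)$ if $U\subseteq E$, and to $\emptyset$ otherwise.

A rectangle $(X,Y)$ with $U\subseteq Y$ is a concept if and only if $Y=q_U(\ext(X))$ and $X$ is a maximal pattern in $\inte(Y)$. By Lemma~\ref{lemBasic}(4), these concepts are the pairs $(X,e(X))$ where $X$ is a solution for $A_U$. Run the algorithm of Proposition~\ref{propInc} for each $U$ in turn, and discard repeated concepts. As long as fewer than $i$ concepts have been output, each run has produced fewer than $i$ solutions. The incremental time is therefore polynomial.

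\emph{Part (2).} Fix an integer $K$. By Lemma~\ref{lemCover}(4) and (2), there is a pattern $Q$ of some $F$ in $\C$ carrying a distribution $w$ with $\alpha(w),\beta(w)\leq1/K$. Choose $Q'$, $G$ and $w'$ in the same way for $\D$. Constant factors below may depend on $F$ and $G$.

Let $\varphi$ be a 3-CNF formula with $v$ variables and $t$ clauses. Distribute the variables over $Q$, giving at most $w(a)v+1$ to each $a$. Distribute the clauses over $Q'$, giving at most $w'(a')t+1$ to each $a'$. The items are the pairs $(a,x)$, where $x$ assigns the variables given to $a$. The objects are the pairs $(a',y)$, where $y$ assigns the variables occurring in the clauses given to $a'$ and satisfies these clauses. An item belongs to the description of an object if the two assignments agree on their common variables. Let $\pi$ and $\pi'$ be the first projections, and use the confluences $F[\pi]$ and $G[\pi']$. We have $n=O(2^{v/K})$ and $m=O(2^{3t/K})$.

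A satisfying assignment gives a rectangle of types $(Q,Q')$, and hence a concept of these types. Conversely, in such a concept choose one item of each attribute of $Q$. These items form an assignment which agrees with a satisfying assignment of each group of clauses, so it satisfies $\varphi$.

Let $(X,Y)$ be a concept of types $(R,R')\neq(Q,Q')$. By maximality,
\[
X=\inte(Y)\cap\pi^{-1}(R),\qquad Y=\ext(X)\cap\pi'^{-1}(R').
\]
So the concept is determined by its types together with either $\ext(X)$ or $\inte(Y)$. The set $\ext(X)$ depends only on the set of literals made true by some item of $X$: it consists of the objects which falsify none of them. If $R\neq Q$, these literals concern a set of at most $v/K+|Q|$ variables determined by $R$. This leaves $O(4^{v/K})$ possibilities. In the same way, if $R'\neq Q'$ there are $O(4^{3t/K})$ possibilities for $\inte(Y)$.

Thus an unsatisfiable formula gives $O(2^{6(v+t)/K})$ concepts. Stopping an output-polynomial algorithm as before would decide $\varphi$ in time $O(2^{\gamma(v+t)/K})$, where $\gamma$ depends only on the algorithm and on the two classes. Since $K$ is arbitrary, this contradicts ETH.
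\end{proof}

\end{document}
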